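# Weighted sparse Taylor approximations for affine parametric saddle point problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study uniform polynomial approximation for saddle point problems whose coefficient depends affinely on countably many parameters. When the basis functions have $\ell^s$-summable norms, Chen and Ghattas obtained the error $O(N^{-(1/s-1)})$ with $N$ Taylor terms. We show that orthogonality of the basis, as in a Karhunen–Loève expansion, raises the exponent to $1/s-1/2-1/m$, where $m$ is an integrability exponent of the problem. For Stokes flow with continuous viscosity in a $C^1$ domain, $m$ can be arbitrarily large. The new exponent is sharp, and in general no truncation of the Taylor series attains it. We attain it by sampling Taylor terms at random and multiplying them by nonnegative weights. The index sets are nested, downward closed, and common to both unknowns. For every nonzero Stokes flow with a sufficiently smooth Matérn viscosity, this determines the exact exponent of best uniform $N$-term approximation. The same theorem improves the rates of Chen and Ghattas for locally supported bases.

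## 1. Introduction

Models of viscous flow, porous media and electromagnetic fields contain material coefficients that are seldom known exactly. Such a coefficient is commonly written as $\kappa(y)=\kappa_0+\sum_{j\ge1}y_j\kappa_j$ with parameters $y_j\in[-1,1]$, and the solution is replaced by a polynomial in $y$. If this surrogate is to be used for worst-case design or for rare events, its error must be small for every $y$. We ask how small it can be with $N$ monomials.

Two sparsity conditions are known to give algebraic rates that do not depend on the number of parameters:

$$\text{(S)}\qquad (\|\kappa_j\|_\infty)_{j\ge1}\in\ell^s,\quad s<1;$$

$$\text{(W)}\qquad \sum_{j\ge1}\rho_j|\kappa_j|\le\kappa_0-\epsilon,\quad \rho_j>1,\quad(\rho_j^{-1})_{j\ge1}\in\ell^t .$$

For elliptic equations, Cohen, DeVore and Schwab [9] proved the uniform exponent $1/s-1$ under (S). It remains the standard one in recent work such as [11]. Bachmayr, Cohen and Migliorati [1] proved $1/t-1/2$ under (W). Chen and Ghattas [7] extended both results to the solution $(u,p)$ of a saddle point problem, with a loss for $p$ under (W). In mean square, the better exponents $1/s-1/2$ and $1/t$ are known for elliptic equations [1, 9].

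The uniform estimates above all bound the error by the sum of the norms of the omitted coefficients. Bonito et al. [4] obtained optimal estimates for this sum and asked what is optimal in the uniform norm itself. More recently, Li and Zhang [17] proved that holomorphic maps preserve the decay exponent of Kolmogorov widths up to an arbitrarily small loss. Widths place no restriction on how the approximation depends on $y$.

In this work we multiply each retained Taylor coefficient by a scalar weight. This gives the following exponents $r$ in the uniform error $O(N^{-r})$.

| Hypothesis | Chen and Ghattas [7] | This work, for $u$ and $p$, on downward closed sets |
|---|---|---|
| (S), orthogonal $\kappa_j$, integrability exponent $m$ | $1/s-1$ | $1/s-1/2-1/m$ |
| $\lVert\kappa_j\rVert_\infty\le Cj^{-1/s}$ | every $r<1/s-1$ | $1/s-1$ |
| (W), $t\le2$ | $1/t-1/2$ for $u$; $1/t-1$ for $p$ or on downward closed sets | $1/t$ |

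The first line is the main contribution. For large $m$, it shows that the mean-square exponent is almost attained uniformly. All three exponents are optimal.

Reweighted random sampling goes back to Maurey [19], and a gain of $1/2$ in the uniform norm is known for trigonometric sums [10]. Our probabilistic lemma iterates an argument of Gittens and Tropp [13] for matrices. As in [9], finitely many leading variables are treated separately. As in [17], we use ordered multilinear terms and dyadic blocks. The method of [17] keeps or discards whole blocks. This is close to what the third line of the table needs, but Proposition 7 shows that truncation cannot give the first two. Measuring coefficient perturbations in a norm weaker than $L^\infty$, by means of higher integrability, is an idea taken from [5].

Sec. 2 gives the problem and the assumptions. In Sec. 3 we bound mixed norms of the Taylor coefficients, use them to sparsify the Taylor series, and prove the convergence rates and their optimality. Sec. 4 concludes. The appendix verifies the integrability assumption for Stokes flow and diffusion.

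## 2. Affine parametric saddle point problems

### 2.1. An abstract saddle point formulation

Let $\mathcal V,\mathcal Q$ be real Hilbert spaces, let $\mathcal X=\mathcal V\times\mathcal Q$, and let $D\subset\mathbb R^d$ be a bounded domain. We write $\|\cdot\|_m$ for the $L^m(D)$ norm of scalar or vector functions. Given $\kappa\in L^\infty(D)$, $f\in\mathcal V'$ and $g\in\mathcal Q'$, the unknown $w=(u,p)\in\mathcal X$ solves

$$a(u,v;\kappa)+b(v,p)=f(v)\quad\forall v\in\mathcal V,\qquad b(u,q)=g(q)\quad\forall q\in\mathcal Q. \tag{1}$$

Put $\mathcal V^0=\{v\in\mathcal V: b(v,\cdot)=0\}$.

**Assumption 1.** The bilinear form $b$ is bounded and satisfies the inf-sup condition. Moreover,

$$a(u,v;\kappa)=a_0(u,v)+\int_D\kappa\,Gu\cdot Gv\,dx,$$

where $a_0$ is a bounded bilinear form and $G:\mathcal V\to L^2(D;\mathbb R^{d'})$ is bounded and linear. There are $\theta,\alpha>0$ with $a(v,v;\theta)\ge\alpha\|v\|_{\mathcal V}^2$ on $\mathcal V^0$.

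The Stokes, diffusion and Maxwell problems of [7] correspond to $G=\sqrt2\operatorname{sym}\nabla$, $G=\mathrm{Id}$ and $G=\operatorname{curl}$. The slightly more abstract setting of [7] is treated in Remark 3.2.

We complexify the spaces and extend the forms sesquilinearly. If $\operatorname{Re}\kappa\ge\theta$, then $\operatorname{Re}a(v,v;\kappa)\ge\alpha\|v\|_{\mathcal V}^2$ on $\mathcal V^0$. Brezzi's theorem [3, Ch. 4], applied to the real parts of the forms, gives a unique solution of (1). It satisfies $\|w\|_{\mathcal X}\le C(\|f\|_{\mathcal V'}+\|g\|_{\mathcal Q'})$, uniformly over bounded sets of such $\kappa$.

### 2.2. Affine parametrization

Let $U=[-1,1]^{\mathbb N}$ and $\kappa(y)=\kappa_0+\sum_{j\ge1}y_j\kappa_j$, with real $\kappa_j\in L^\infty(D)$.

**Assumption 2.** We have $\operatorname{ess\,inf}_D\big(\kappa_0-\sum_{j\ge1}|\kappa_j|\big)>\theta$.

Fix $\tau>1$ with $\tau\sum_{j\ge1}|\kappa_j|\le\kappa_0-\theta$. Let $\mathcal U$ be the set of finitely supported complex sequences with $|z_j|\le\tau$. For $z\in\mathcal U\cup U$ we have $\operatorname{Re}\kappa(z)\ge\theta$ and $|\kappa(z)|\le\Theta:=2\|\kappa_0\|_\infty$, so $w(z)$ is well defined.

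For $h\in L^2$, let $S(z)h\in\mathcal X$ solve (1) with coefficient $\kappa(z)$ and data $f(v)=\int_Dh\cdot\overline{Gv}$, $g=0$. Let $P(z)h\in L^2$ be $G$ applied to the first component of $S(z)h$. Subtracting two copies of (1) gives

$$w(z')-w(z)=-S(z')\big[(\kappa(z')-\kappa(z))\,Gu(z)\big]. \tag{2}$$

**Assumption 3.** For some $m\in[2,\infty)$, we have $Gu(0)\in L^m$ and $\sup_{z\in\mathcal U}\|P(z)\|_{L^m\to L^m}<\infty$.

*Remark 2.1.* For $m=2$ this follows from Assumptions 1 and 2. Larger values of $m$ are obtained in the appendix.

Define $\sigma\in(2,\infty]$ by $1/\sigma=1/2-1/m$. We measure the tail of the expansion in two ways:

$$\delta_n=\sup_{y\in U}\Big\|\sum_{j\ge n}y_j\kappa_j\Big\|_\sigma,\qquad \eta_n=\Big\|\Big(\sum_{j\ge n}\kappa_j^2\Big)^{1/2}\Big\|_\infty .$$

Either of the following sparsity assumptions will suffice. They generalize (S), and (W) with $t\le2$, respectively.

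**Assumption 4.** There are $r>0$ and $\gamma>\max\{r,1/2\}$ with $\delta_n\le Cn^{-r}$ and $\eta_n\le Cn^{-\gamma}$.

**Assumption 5.** There are $t\in(0,2]$ and $\rho_j>0$ such that

$$(\rho_j^{-1})\in\ell^t,\qquad\sum_{j\ge1}\rho_j^2\kappa_j^2\in L^\infty(D),\qquad\sup_n\sup_{y\in U}\Big\|\sum_{j=1}^n\rho_jy_j\kappa_j\Big\|_\sigma<\infty .$$

In this case we put $r=1/t$.

## 3. Sparse polynomial approximations

Let $\mathcal F$ be the set of finitely supported multi-indices, and let $\mathcal F_n$ consist of those supported in $\{1,\dots,n\}$. A set $\Lambda\subset\mathcal F$ is *downward closed* if $\nu\in\Lambda$ and $\mu\le\nu$ imply $\mu\in\Lambda$. With $t_\nu=\partial^\nu w(0)/\nu!$ and scalar weights $\omega_\nu\ge0$, we define the *weighted sparse Taylor approximation*

$$T^\omega_\Lambda w(y)=\sum_{\nu\in\Lambda}\omega_\nu t_\nu y^\nu .$$

The truncation $T_\Lambda w$ studied in [7] is the case $\omega\equiv1$.

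Assumptions 1–3 are in force from now on. Put $H=\|f\|_{\mathcal V'}+\|g\|_{\mathcal Q'}+\|Gu(0)\|_m$. There is $L\ge1$, independent of the data, such that for $z\in\mathcal U$

$$\begin{gathered}\|S(z)\|_{L^2\to\mathcal X},\ \|P(z)\|_{L^2\to L^2},\ \|P(z)\|_{L^m\to L^m}\le L,\\ \|w(z)\|_{\mathcal X},\ \|Gu(z)\|_2,\ \|Gu(z)\|_m\le LH.\end{gathered} \tag{3}$$

The last bound follows by applying $G$ to the first component of (2), with base point $0$. The bounds on $S$ and $w$ also hold on $U$.

Let $y^{[n]}=(y_1,\dots,y_n,0,\dots)$. By (2) and Hölder's inequality,

$$\sup_{y\in U}\|w(y)-w(y^{[n]})\|_{\mathcal X}\le L^2H\delta_n. \tag{4}$$

The operator in (1) is affine in $z$ and invertible on $\mathcal U$. Hence, in any finite set of variables, $w$ is holomorphic near the closed polydisc of radius $\tau$. Therefore

$$\|t_\nu\|_{\mathcal X}\le LH\tau^{-|\nu|},\qquad w(y^{[n]})=\sum_{\nu\in\mathcal F_n}t_\nu y^\nu, \tag{5}$$

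and the series converges absolutely and uniformly on $U$. We first bound mixed norms of its coefficients, and then show that these norms control the error of random sampling.

### 3.1. Mixed-norm summability by Khintchine's inequality

Throughout, the letter $\varepsilon$ denotes independent uniform random signs. For real $a_j$, Khintchine's inequalities state that

$$\|a\|_{\ell^2}\le\sqrt2\,\mathbb E\Big|\sum_j\varepsilon_ja_j\Big|,\qquad\mathbb E\Big|\sum_j\varepsilon_ja_j\Big|^m\le m^{m/2}\|a\|_{\ell^2}^m. \tag{6}$$

Iterating the first one with Minkowski's inequality gives

$$\Big(\sum a_{j_1\dots j_k}^2\Big)^{1/2}\le2^{k/2}\,\mathbb E\Big|\sum\varepsilon^1_{j_1}\cdots\varepsilon^k_{j_k}a_{j_1\dots j_k}\Big|. \tag{7}$$

Let $\langle\cdot,\cdot\rangle$ be the real part of the inner product of $\mathcal X$. For a finite set $I$, an integer $k\ge1$ and an array $c=(c_{\mathbf j})_{\mathbf j\in I^k}$ in $\mathcal X$, define

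$$\|c\|_*=\max\Bigg\{\Big(\sum_{\mathbf j}\|c_{\mathbf j}\|_{\mathcal X}^2\Big)^{1/2},\ \max_{1\le i\le k}\ \sup_{\|v\|_{\mathcal X}\le1}\ \sum_{j\in I}\Big(\sum_{\mathbf j:\,j_i=j}\langle c_{\mathbf j},v\rangle^2\Big)^{1/2}\Bigg\}.$$

This is a norm. It is unchanged if the $k$ positions are permuted, or if $c$ is multiplied by a complex number of modulus one.

Fix numbers $\rho_j>0$ with

$$\sum_{j\ge1}\rho_j^2\kappa_j^2\le1\quad\text{a.e. in }D, \tag{8}$$

and put

$$\psi_j=\rho_j\kappa_j,\qquad B_n=1+\sup_{y\in U}\Big\|\sum_{j=1}^ny_j\psi_j\Big\|_\sigma,\qquad K=L\sqrt{2m}.$$

For a word $\mathbf j=(j_1,\dots,j_k)$, write $\rho_{\mathbf j}=\prod_i\rho_{j_i}$ and $y_{\mathbf j}=\prod_iy_{j_i}$. Let $\nu(\mathbf j)\in\mathcal F$ count the occurrences of each letter. A multi-index $\nu'$ with $|\nu'|=k$ arises from exactly $k!/\nu'!$ words.

**Lemma 1.** Let $1\le J<n$, $I=\{J+1,\dots,n\}$, $\mu\in\mathcal F_J$ and $k\ge1$. The array

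$$c^{\mu,k}_{\mathbf j}=\rho_{\mathbf j}\,\frac{\nu(\mathbf j)!}{k!}\,t_{\mu+\nu(\mathbf j)},\qquad\mathbf j\in I^k,$$

satisfies $\|c^{\mu,k}\|_*\le LHB_nK^k\tau^{-|\mu|}$.

*Proof.* Fix $z\in\mathcal U$ supported in $\{1,\dots,J\}$, and abbreviate $S=S(z)$, $P=P(z)$, $h=Gu(z)$. Regard each $\psi_j$ as a multiplication operator and set

$$W_{\mathbf j}(z)=S\psi_{j_1}P\psi_{j_2}\cdots P\psi_{j_k}h .$$

We claim that

$$\|W(z)\|_*\le LHB_nK^k. \tag{9}$$

By (8), $\sum_j\|\psi_j\phi\|_2^2\le\|\phi\|_2^2$ for every $\phi\in L^2$. Using this $k$ times together with (3) gives $\sum_{\mathbf j}\|W_{\mathbf j}\|_{\mathcal X}^2\le(L^{k+1}H)^2$.

Next fix a position $i$ and $v$ with $\|v\|_{\mathcal X}\le1$. For $l\ne i$ let $\Psi_l=\sum_{j\in I}\varepsilon^l_j\psi_j$, and define

$$h_-=P^*\Psi_{i-1}\cdots P^*\Psi_1S^*v,\qquad h_+=P\Psi_{i+1}\cdots P\Psi_kh,$$

where empty products are omitted. These two random functions are independent. For fixed $\phi$, applying (6) and (8) pointwise in $D$ gives

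$$\mathbb E\|\Psi_l\phi\|_2^2\le\|\phi\|_2^2,\qquad\mathbb E\|\Psi_l\phi\|_m^m\le m^{m/2}\|\phi\|_m^m .$$

Successive conditioning and Jensen's inequality then yield

$$\mathbb E\|h_-\|_2\le L^i,\qquad\mathbb E\|h_+\|_m\le(L\sqrt m)^{k-i}LH .$$

Apply (7) in the $k-1$ positions other than $i$:

$$\begin{aligned}\sum_{j\in I}\Big(\sum_{\mathbf j:\,j_i=j}\langle W_{\mathbf j},v\rangle^2\Big)^{1/2}&\le2^{(k-1)/2}\,\mathbb E\sum_{j\in I}\Big|\int_D\psi_j\operatorname{Re}(h_+\cdot\overline{h_-})\,dx\Big|\\&\le2^{(k-1)/2}B_n\,\mathbb E\|h_+\|_m\,\mathbb E\|h_-\|_2 .\end{aligned}$$

For the second inequality, take $y_j$ to be the sign of the $j$th integral, and use Hölder's inequality with $1/\sigma+1/m+1/2=1$. This proves (9).

Finally, exchange $z$ and $z'$ in (2) and iterate. For small $\zeta$, this shows that the homogeneous part of degree $k$ of $\zeta\mapsto w(z+(\rho_j\zeta_j)_{j\in I})$ is $(-1)^k\sum_{\mathbf j}\zeta_{\mathbf j}W_{\mathbf j}(z)$. The array

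$$\widetilde W_{\mathbf j}(z)=\frac{\rho_{\mathbf j}}{k!}\,\partial_{j_1}\cdots\partial_{j_k}w(z)$$

is therefore the average of $(-1)^kW(z)$ over all permutations of the positions, and it also satisfies (9). Its Taylor coefficient of order $\mu$ in $(z_1,\dots,z_J)$ is $c^{\mu,k}$. Cauchy's estimate in the norm $\|\cdot\|_*$ finishes the proof. ∎

The factor $B_n$ occurs only once in this bound, whatever the degree $k$. This is why a norm weaker than $L^\infty$ can be used for it.

### 3.2. Sparsity by random sampling

We use two standard inequalities [16, Lemma 6.3 and the proof of Theorem 4.12]; see also [13, Sec. 4.1]. The first is symmetrization: for independent random functions $Z_j$,

$$\mathbb E\sup_\zeta\sum_j\big(Z_j(\zeta)-\mathbb EZ_j(\zeta)\big)\le2\,\mathbb E\sup_\zeta\sum_j\varepsilon_jZ_j(\zeta).$$

The second is contraction: for a bounded set $A\subset\mathbb R^I$,

$$\mathbb E\sup_{a\in A}\sum_j\varepsilon_j|a_j|\le\mathbb E\sup_{a\in A}\sum_j\varepsilon_ja_j .$$

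**Lemma 2.** Let $X_{\mathbf j}$, $\mathbf j\in I^k$, be independent real random variables with mean zero and variance at most one. Then every array $c$ satisfies

$$\mathbb E\sup_{y\in[-1,1]^I}\Big\|\sum_{\mathbf j\in I^k}X_{\mathbf j}\,y_{\mathbf j}\,c_{\mathbf j}\Big\|_{\mathcal X}\le2^{k+2}\|c\|_* .$$

*Proof.* We apply the argument of [13, Theorem 1] once in each position. Put $Y_{\mathbf j}=\varepsilon_{\mathbf j}X_{\mathbf j}$. For $0\le i\le k$, define

$$F_i=\mathbb E\sup_{y^1,\dots,y^i\in[-1,1]^I}\ \sup_{\|v\|_{\mathcal X}\le1}\ \sum_{\mathbf j\in I^k}Y_{\mathbf j}\,y^1_{j_1}\cdots y^i_{j_i}\langle c_{\mathbf j},v\rangle .$$

By symmetrization, the quantity in the lemma is at most $2F_k$. Taking second moments gives $F_0\le\|c\|_*$.

For $i\ge1$, write $\zeta=(y^1,\dots,y^{i-1},v)$ and

$$Z_j(\zeta)=\sum_{\mathbf j:\,j_i=j}Y_{\mathbf j}\,y^1_{j_1}\cdots y^{i-1}_{j_{i-1}}\langle c_{\mathbf j},v\rangle .$$

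Maximizing over $y^i$ gives $F_i=\mathbb E\sup_\zeta\sum_j|Z_j(\zeta)|$. The $Z_j$ are independent, and second moments give $\sum_j\mathbb E|Z_j(\zeta)|\le\|c\|_*$ for every $\zeta$. Symmetrization of the $|Z_j|$, followed by contraction, yields

$$F_i\le\|c\|_*+2\,\mathbb E\sup_\zeta\sum_j\varepsilon'_jZ_j(\zeta)=\|c\|_*+2F_{i-1}.$$

The equality holds because $(\varepsilon'_{j_i}Y_{\mathbf j})_{\mathbf j}$ has the same law as $(Y_{\mathbf j})_{\mathbf j}$. Hence $F_k\le(2^{k+1}-1)\|c\|_*$. ∎

Suppose now that, besides (8), we have $(\rho_j^{-1})\in\ell^t$ with $0<t\le2$. Since $K$ does not depend on $J$, we can fix $J\ge1$ such that

$$\Sigma:=\sum_{j>J}\rho_j^{-t}\le\tfrac14(4K)^{-t}. \tag{10}$$

**Lemma 3.** Let $J\le n'<n$ and $R>0$. There are a downward closed set $\Lambda$, possibly empty, and weights $\omega_\nu\ge0$ vanishing outside $\mathcal F_n\setminus\mathcal F_{n'}$, such that

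$$\#\Lambda\le CR^t\sum_{n'<j\le n}\rho_j^{-t},\qquad\sup_{y\in U}\big\|w(y^{[n]})-w(y^{[n']})-T^\omega_\Lambda w(y)\big\|_{\mathcal X}\le\frac{CHB_n}{R}.$$

The constant $C$ depends only on $L,m,\tau,t$ and $J$.

*Proof.* Let $I=\{J+1,\dots,n\}$. Consider all pairs $(\mu,\mathbf j)$ with $\mu\in\mathcal F_J$, $k\ge1$, $\mathbf j\in I^k$ and $\max_ij_i>n'$. Select them independently with probabilities

$$\pi_{\mu,\mathbf j}=\min\{1,(R_{\mu,k}/\rho_{\mathbf j})^2\},\qquad R_{\mu,k}=R\,\tau^{-|\mu|/2}(4K)^k .$$

Let $\xi_{\mu,\mathbf j}\in\{0,1\}$ indicate selection. Let $\Lambda$ be the downward closure of the set of selected indices $\mu+\nu(\mathbf j)$.

Every index in $\mathcal F_n\setminus\mathcal F_{n'}$ is uniquely of the form $\mu+\nu'$ with $\mu\in\mathcal F_J$ and $\nu'$ supported in $I$. We give it the weight

$$\omega_{\mu+\nu'}=\frac{\nu'!}{|\nu'|!}\sum_{\mathbf j:\,\nu(\mathbf j)=\nu'}\frac{\xi_{\mu,\mathbf j}}{\pi_{\mu,\mathbf j}} .$$

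We first count the indices. A selected pair contributes at most $2^k\prod_i(1+\mu_i)$ elements to $\Lambda$. Since $t\le2$, we have $\pi_{\mu,\mathbf j}\le(R_{\mu,k}/\rho_{\mathbf j})^t$. Put $\Sigma'=\sum_{n'<j\le n}\rho_j^{-t}$. The sum of $\rho_{\mathbf j}^{-t}$ over the words of length $k$ under consideration is at most $k\Sigma^{k-1}\Sigma'$. By (10),

$$\mathbb E\,\#\Lambda\le R^t\Sigma'\Big(\sum_{\mu\in\mathcal F_J}\tau^{-t|\mu|/2}\prod_i(1+\mu_i)\Big)\sum_{k\ge1}k\,2^k(4K)^{tk}\Sigma^{k-1}\le CR^t\Sigma' .$$

In particular, $\Lambda$ is almost surely finite.

We now bound the error. Put

$$X_{\mu,\mathbf j}=\frac{R_{\mu,k}}{\rho_{\mathbf j}}\Big(1-\frac{\xi_{\mu,\mathbf j}}{\pi_{\mu,\mathbf j}}\Big),$$

and set $X_{\mu,\mathbf j}=0$ when $\max_ij_i\le n'$. These variables are independent, with mean zero and variance at most one. By (5), almost surely,

$$w(y^{[n]})-w(y^{[n']})-T^\omega_\Lambda w(y)=\sum_{\mu\in\mathcal F_J}\sum_{k\ge1}\frac{y^\mu}{R_{\mu,k}}\sum_{\mathbf j\in I^k}X_{\mu,\mathbf j}\,y_{\mathbf j}\,c^{\mu,k}_{\mathbf j}.$$

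By Lemmas 1 and 2, the expected uniform norm of the right-hand side is at most

$$\frac{4LHB_n}{R}\sum_{\mu\in\mathcal F_J}\tau^{-|\mu|/2}\sum_{k\ge1}2^{-k}\le\frac{CHB_n}{R}.$$

By Markov's inequality, with probability at least $1/3$ neither the cardinality nor the error exceeds three times its expectation. ∎

### 3.3. Dimension-independent convergence

**Theorem 4.** Let Assumptions 1–3 hold, together with Assumption 4 or Assumption 5. There are nested downward closed sets $\Lambda_N$ with $\#\Lambda_N=N$, and nonnegative weights $\omega^N$, such that

$$\sup_{y\in U}\Big(\|u(y)-T^{\omega^N}_{\Lambda_N}u(y)\|_{\mathcal V}+\|p(y)-T^{\omega^N}_{\Lambda_N}p(y)\|_{\mathcal Q}\Big)\le CHN^{-r},\qquad N\ge1 .$$

The constant $C$ is independent of $N$, $f$ and $g$.

*Proof.* Under Assumption 5, rescale $\rho$ so that (8) holds. Then $B_n$ is bounded in $n$.

Under Assumption 4, choose exponents with

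$$\max\{r,1/2\}<r'<1/t<\gamma'<\gamma,$$

and take $\rho_j=cj^{\gamma'}$. Then $t<2$ and $(\rho_j^{-1})\in\ell^t$. Splitting the sums into dyadic ranges gives

$$\sum_j\rho_j^2\kappa_j^2\le c^2\sum_{i\ge0}2^{2(i+1)\gamma'}\eta_{2^i}^2,\qquad B_n\le1+c\sum_{2^i\le n}2^{(i+1)\gamma'}\delta_{2^i}\le Cn^{\gamma'-r}.$$

The first series converges, so (8) holds for small $c$. In either case, fix $J$ by (10).

For every integer $l\ge1$, we construct a downward closed set $\Gamma_l$ and weights with

$$\#\Gamma_l\le C_02^l,\qquad\sup_{y\in U}\|w(y)-T^\omega_{\Gamma_l}w(y)\|_{\mathcal X}\le CH2^{-rl}. \tag{11}$$

To approximate $w(y^{[J]})$, keep with weight one all $\mu\in\mathcal F_J$ with $|\mu|\le c_1l$, where $\tau^{c_1/2}=2^r$. There are at most $(c_1l+1)^J\le C2^l$ such indices. By (5), the error is at most $CH2^{-rl}$.

Under Assumption 5, (8) and the Cauchy–Schwarz inequality show that $\delta_n\to0$. Choose $n>J$ with $\delta_n\le2^{-rl}$, and apply Lemma 3 with $n'=J$ and $R=2^{rl}$. Together with (4), this gives (11).

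Under Assumption 4, apply Lemma 3 for $i=1,\dots,l$ with

$$n'=2^{i-1}J,\qquad n=2^iJ,\qquad R=2^{i\gamma'}2^{r'(l-i)} .$$

Here $\sum_{n'<j\le n}\rho_j^{-t}\le C2^{i(1-\gamma't)}$. The $i$th cardinality and the $i$th error are therefore at most

$$C2^l\,2^{-(1-r't)(l-i)}\qquad\text{and}\qquad CH2^{-rl}\,2^{-(r'-r)(l-i)} .$$

Both bounds sum geometrically in $i$. By (4), the variables beyond $2^lJ$ contribute at most $CH2^{-rl}$. Taking the union of the sets and the sum of the weights proves (11).

It remains to nest the sets. List the elements of $\Gamma_1$, then the new elements of $\Gamma_2$, and so on, ordering each group by $|\nu|$. The list is infinite, and the set $\Lambda_N$ of its first $N$ elements is downward closed.

For $N\ge4C_0$, let $l$ be the largest integer with $C_02^{l+1}\le N$. Then $\Gamma_l\subset\Lambda_N$, and we use the weights of (11), extended by zero. For smaller $N$ we keep only $t_0$ and enlarge $C$. ∎

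**Corollary 5.** Let Assumptions 1 and 2 hold. The conclusion of Theorem 4 is valid in each of the following cases.

1. Assumption 3 holds, the $\kappa_j$ with $j\ge1$ are orthogonal in $L^2(D)$, and $\eta_n\le Cn^{-\gamma}$ with $\gamma>1/2$. Then $r=\gamma-1/m$. In particular, if $\|\kappa_j\|_\infty\le Cj^{-1/s}$ with $s<1$, then
$$r=\frac1s-\frac12-\frac1m .$$
2. $\|\kappa_j\|_\infty\le Cj^{-1/s}$ with $s<1$. Then $r=1/s-1$.
3. Condition (W) holds with $t\le2$. Then $r=1/t$.

Condition (S) implies $\|\kappa_j\|_\infty\le Cj^{-1/s}$ after the basis is reordered.

*Proof.* If $\eta_n\le Cn^{-\gamma}$ with $\gamma>1/2$, the Cauchy–Schwarz inequality gives

$$\Big\|\sum_{j\ge n}|\kappa_j|\Big\|_\infty\le\sum_{i\ge0}(2^in)^{1/2}\eta_{2^in}\le Cn^{1/2-\gamma}. \tag{12}$$

The bound $\|\kappa_j\|_\infty\le Cj^{-1/s}$ allows $\gamma=1/s-1/2$. So case 2 satisfies Assumption 4 with $m=2$.

In case 1, orthogonality gives

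$$\Big\|\sum_{j\ge n}y_j\kappa_j\Big\|_2^2\le\sum_{j\ge n}\|\kappa_j\|_2^2\le|D|\,\eta_n^2 .$$

Combine this with (12) through $\|\phi\|_\sigma\le\|\phi\|_2^{1-2/m}\|\phi\|_\infty^{2/m}$. We obtain $\delta_n\le Cn^{1/m-\gamma}$, so Assumption 4 holds.

In case 3, $\sum_j\rho_j^2\kappa_j^2\le(\sum_j\rho_j|\kappa_j|)^2$, so Assumption 5 holds with $m=2$. ∎

*Remark 3.1.* The sampling probabilities do not depend on $f$ or $g$. On a downward closed set, the usual Taylor recursion [7, 8] computes the coefficients by $N$ solves with the coefficient $\kappa_0$. Since $\omega_0=1$ and the first component of $t_\nu$ lies in $\mathcal V^0$ for $\nu\ne0$, the approximation satisfies the constraint in (1) exactly.

*Remark 3.2.* Cases 2 and 3 also hold in the abstract setting of [7]. There the integral in Assumption 1 is replaced by a form $a_1$, linear in $\kappa$, with

$$|a_1(u,v;\kappa)|\le C\|\kappa\|_\infty\|u\|_{\mathcal V}\|v\|_{\mathcal V},\qquad2|a_1(u,v;\kappa)|\le a_1(u,u;|\kappa|)+a_1(v,v;|\kappa|).$$

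The second inequality, applied to real and imaginary parts, gives $\operatorname{Re}a(v,v;\kappa(z))\ge\operatorname{Re}a(v,v;\theta)$. So (4) and (5) persist, and only (9) needs a new proof.

Now $W_{\mathbf j}=M_{j_1}\cdots M_{j_k}w(z)$, where $M_j(u,p)$ solves (1) with data $(a_1(u,\cdot\,;\psi_j),0)$. After enlarging $L$, we have $\|\sum_jy_jM_j\|\le L\|\sum_jy_j\psi_j\|_\infty$.

- In case 2, scale $\rho$ so that $\sum_j\|\psi_j\|_\infty^2\le1$. The bound $\|W_{\mathbf j}\|_{\mathcal X}\le L^{k+1}H\prod_i\|\psi_{j_i}\|_\infty$ gives (9), with $B_n$ replaced by $1+\sum_{j\le n}\|\psi_j\|_\infty\le Cn^{\gamma'-r}$.
- In case 3, scale $\rho$ so that $\sum_j|\psi_j|\le1$. The multilinear form with coefficients $W_{\mathbf j}$ is then bounded by $L^{k+1}H$ on products of unit cubes. Averaging over signs and using (7) gives (9).

### 3.4. Optimality of the rates

Let $E_N$ be the infimum of $\sup_{y\in U}\|w(y)-\Phi(y)\|_{\mathcal X}$ over all polynomials $\Phi$ with at most $N$ monomials and arbitrary coefficients in $\mathcal X$.

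Given $\Phi$, choose one variable from each nonconstant monomial, and let $Z$ be the set of their indices. Then $\Phi$ is constant on $U_Z=\{y\in U:y_j=0\text{ for }j\in Z\}$. Consequently,

$$E_N\ge\tfrac12\inf_{\#Z\le N}\ \sup_{y\in U_Z}\|w(y)-w(0)\|_{\mathcal X}. \tag{13}$$

We first consider Stokes flow in a bounded $C^1$ domain $D\subset\mathbb R^d$, $d\in\{2,3\}$. Here $\mathcal V=H^1_0(D)^d$, the space $\mathcal Q$ consists of the mean-zero functions in $L^2(D)$, and

$$a_0=0,\qquad G=\sqrt2\operatorname{sym}\nabla,\qquad b(v,q)=-\int_Dq\operatorname{div}v\,dx .$$

The data are $g=0$ and a body force $f\in L^d(D)^d$.

Let $\kappa_j=\sqrt{\lambda_j}\,\phi_j$, where $(\lambda_j,\phi_j)$ are the decreasingly ordered eigenpairs on $D$ of a Matérn covariance. We describe its smoothness by the number $\beta$ for which its Fourier transform is comparable to $(1+|\xi|^2)^{-\beta}$. Two known facts will be used.

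- The eigenvalues satisfy $\lambda_j\le Cj^{-2\beta/d}$ [2, Sec. 3].
- The reproducing kernel Hilbert space is $H^\beta(D)$ with an equivalent norm [20, Ch. 10]. The $\kappa_j$ are therefore a Riesz basis of $H^\beta(D)$.

**Theorem 6.** In this setting, let $\beta>d$ and $\kappa_0\in C(\overline D)$, and let Assumption 2 hold. If $u(0)\ne0$, there is $c>0$ such that for every $\epsilon>0$ and $N\ge1$,

$$c\,N^{-(\beta/d-1/2)}\le E_N\le C_\epsilon N^{-(\beta/d-1/2)+\epsilon}.$$

The upper bound is attained by the approximations of Theorem 4.

*Proof.* Let $\phi=\sum_{j\ge n}\xi_j\kappa_j$ with $\|\xi\|_{\ell^2}\le1$. The Gagliardo–Nirenberg inequality gives

$$\|\phi\|_\infty\le C\|\phi\|_2^{1-d/(2\beta)}\|\phi\|_{H^\beta}^{d/(2\beta)}\le Cn^{1/2-\beta/d}.$$

Taking the supremum over $\xi$ at each point shows that $\eta_n\le Cn^{1/2-\beta/d}$. The $\kappa_j$ are continuous, and $\sum_j|\kappa_j|$ converges uniformly by (12). By Sec. A.1, Assumption 3 holds for every $m<\infty$. Case 1 of Corollary 5 gives the upper bound.

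For the lower bound, define $\mathcal R\phi\in\mathcal V'$ by $(\mathcal R\phi)(v)=\int_D\phi\,Gu(0):Gv\,dx$. Subtracting the first equations of (1) at $y$ and at $0$ gives

$$\|\mathcal R(\kappa(y)-\kappa_0)\|_{\mathcal V'}\le C\|w(y)-w(0)\|_{\mathcal X}.$$

Averaging over signs in (13), we obtain

$$E_N^2\ge c\inf_{\#Z\le N}\sum_{j\notin Z}\|\mathcal R\kappa_j\|_{\mathcal V'}^2. \tag{14}$$

We next find a large space on which $\mathcal R$ is bounded below. By Korn's inequality, some entry $e=(\operatorname{sym}\nabla u(0))_{kl}$ is not zero in $L^2(D)$. On the unit cube $Q$, choose $\varphi\in C_c^\infty(Q)$ with integral one. Choose $V\in C_c^\infty(Q)^d$ that equals $x_l$ times the $k$th unit vector near $\operatorname{supp}\varphi$.

For the cubes $Q_i=x^i+hQ\subset D$ of a grid of width $h$, put

$$\varphi_i(x)=\varphi\Big(\frac{x-x^i}h\Big),\qquad V_i(x)=hV\Big(\frac{x-x^i}h\Big),\qquad\bar e_i=h^{-d}\int_D\varphi_i\,e\,dx .$$

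The maps $e\mapsto\sum_i\bar e_i\chi_{Q_i}$ are uniformly bounded on $L^2$ and converge to the identity on $C_c(D)$. Hence $\sum_i\bar e_i\chi_{Q_i}\to e$ in $L^2$. For some $c>0$ and all small $h$, it follows that at least $ch^{-d}$ cubes satisfy $|\bar e_i|\ge c$.

Let $\mathcal E_h$ be the span of the corresponding $\varphi_i$. For $\phi=\sum_i\zeta_i\varphi_i\in\mathcal E_h$, take $v=\sum_i\zeta_i\operatorname{sign}(\bar e_i)V_i$. Disjointness of the supports and scaling give

$$(\mathcal R\phi)(v)\ge ch^d|\zeta|^2,\qquad\|v\|_{\mathcal V}\le Ch^{d/2}|\zeta|,\qquad\|\phi\|_{H^\beta}\le Ch^{d/2-\beta}|\zeta| .$$

For noninteger $\beta$, the last bound follows by interpolation. Thus $\|\mathcal R\phi\|_{\mathcal V'}\ge ch^\beta\|\phi\|_{H^\beta}$ on $\mathcal E_h$.

Choose $h$ comparable to $N^{-1/d}$ with $\dim\mathcal E_h\ge2N$. The sequences $\xi\in\ell^2$ that vanish on $Z$ and satisfy $\sum_j\xi_j\kappa_j\in\mathcal E_h$ form a space of dimension at least $N$. On this space, the operator $\xi\mapsto\sum_{j\notin Z}\xi_j\mathcal R\kappa_j$ is bounded below by $cN^{-\beta/d}$. Its squared Hilbert–Schmidt norm is the sum in (14), which is therefore at least $cN^{1-2\beta/d}$. ∎

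*Remark 3.3.* With the eigenfunction bounds recalled in [2, Sec. 3], the theorem of [7] under (S) gives exponents below $\beta/d-3/2$. Even with uniformly bounded eigenfunctions, it gives exponents below $\beta/d-1$.

We now show that the weights and the terms in our exponents are needed. Consider mixed diffusion on $D=(0,\pi)^2$, with

$$\mathcal V=H(\operatorname{div};D),\quad\mathcal Q=L^2(D),\quad a_0=0,\quad G=\mathrm{Id},\quad b(v,q)=\int_Dq\operatorname{div}v\,dx .$$

Take $g=0$, $f(v)=\int_Dh(x_1)v_2\,dx$, $\kappa_0=1$ and $\theta=1/4$. If the $\kappa_j$ depend only on $x_1$, the solution is

$$u(y)=\big(0,\,h/\kappa(y)\big),\qquad p(y)=0 .$$

By Sec. A.2, all the examples below satisfy Assumption 3 whenever $h\in L^m$. For $s<1$, let $A_j=c_0j^{-1/s}$, with $c_0>0$ so small that $\sum_jA_j\le1/2$.

**Proposition 7.** The following statements hold for all $N\ge2$ and $\epsilon>0$.

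1. Let $\kappa_j=-A_j\cos(jx_1)$, which is an orthogonal family. There is $h$, depending on $N$, with $\|h\|_{L^m(0,\pi)}=1$ and $E_N\ge cN^{-(1/s-1/2-1/m)}$.
2. For the same $\kappa_j$ and $h=1$, every set $\Lambda$ with $\#\Lambda\le N$ satisfies
$$\sup_U\|w-T_\Lambda w\|_{\mathcal X}\ge c_\epsilon N^{-(1/s-1)-\epsilon}.$$
By contrast, Theorem 4 gives every exponent below $1/s-1/2$.
3. Let $\kappa_j=-A_j$ and $h=1$. Then $E_N\ge cN^{-(1/s-1)}$. Every truncation with at most $N$ terms has error at least $cN^{-(1/s-1)}(\log N)^{1/s}$.
4. Let $m>2$, $\gamma>1/2$, $r>0$ and $h=1$. There are continuous $\kappa_j$ with $\delta_n\le Cn^{-r}$ and $\eta_n\le Cn^{-\gamma}$ for which $E_N\ge c_\epsilon N^{-\gamma-\epsilon}$.

*Proof.* (1) In (13), take $y_j=1$ for $j\in\{1,\dots,2N\}\setminus Z$ and $y_j=0$ otherwise. For $0<x_1<1/(2N)$ we have $1/\kappa(y)-1\ge NA_{2N}/2$. Hence

$$E_N\ge cN^{1-1/s}\|h\|_{L^2(0,1/(2N))}.$$

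Now take $h=(2N)^{1/m}\chi_{(0,1/(2N))}$.

(2) The Taylor coefficients of $1/\kappa$ are

$$\frac{|\nu|!}{\nu!}\prod_j\big(A_j\cos(jx_1)\big)^{\nu_j}.$$

They are cosine polynomials with nonnegative coefficients, and their uniform norms are summable. At $y=(1,1,\dots)$, the error is their sum $\Psi$ over $\nu\notin\Lambda$.

Fix $k$, and let $M$ be the least integer with $\binom Mk\ge2N$. Then $M\le C_kN^{1/k}$. At least $N$ indices $\nu\in\{0,1\}^M$ with $|\nu|=k$ lie outside $\Lambda$. Each gives a cosine polynomial of degree at most $kM$ whose coefficients sum to at least $A_M^k$.

The first $kM+1$ cosine coefficients of $\Psi$ thus sum to at least $NA_M^k$. By Parseval's identity and the Cauchy–Schwarz inequality,

$$\|\Psi\|_2\ge c\,(kM+1)^{-1/2}NA_M^k\ge c_kN^{1-1/s-1/(2k)} .$$

Take $k$ large.

(3) The choice of $y$ in part 1 gives the bound on $E_N$. For a sufficiently large constant $C$, there are at least $2N$ pairs $i<j$ with $ij\le CN/\log N$. A truncation omits at least $N$ of the corresponding terms $2A_iA_jy_iy_j$. All Taylor coefficients are positive, so evaluation at $y=(1,1,\dots)$ proves the second bound.

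(4) Let $\varphi(x)=\min\{1,(2-x)_+\}$. For $2^l\le j<2^{l+1}$, put

$$\kappa_j=-c_02^{-l(\gamma+1/2)}\varphi(2^{\lambda l}x_1),$$

with $c_0$ so small that $\sum_j|\kappa_j|\le1/2$. Then $\eta_n\le Cn^{-\gamma}$ and $\delta_n\le Cn^{1/2-\gamma-\lambda/\sigma}$. We choose $\lambda=r\sigma$.

Fix $k$, and let $M$ be the least power of two with $\binom Mk\ge2N$. Restrict to $y_j=\pm1$ for $M\le j<2M$, and $y_j=0$ otherwise. Every monomial becomes zero or a Walsh function, so a polynomial with $N$ monomials has at most $N$ nonzero Walsh coefficients.

For $0<x_1<M^{-\lambda}$, the geometric series shows that every Walsh coefficient of $1/\kappa$ of order $k$ is at least $(c_0M^{-\gamma-1/2})^k$. Parseval's identity gives

$$E_N^2\ge NM^{-\lambda}\big(c_0M^{-\gamma-1/2}\big)^{2k}\ge c_kN^{-2\gamma-\lambda/k}.$$

Again take $k$ large. ∎

*Remark 3.4.* The family in part 3 satisfies (W) whenever $1/t<1/s-1$: take $\rho_j=1+cj^\lambda$ with $1/t<\lambda<1/s-1$ and small $c$. So the exponent $1/t$ in Corollary 5 is optimal as well. Part 4 shows that Assumption 4 cannot allow $r>\gamma$.

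## 4. Conclusions

Weighted Taylor polynomials converge uniformly at the rate at which the coefficient expansion converges in $L^\sigma(D)$, provided that its pointwise square function decays faster and with exponent above $1/2$. For Karhunen–Loève expansions this gains up to half an order over [7], which no choice of index set can achieve for truncations in general. For Stokes flow with Matérn viscosity it gives the exact exponent $\beta/d-1/2$.

Several questions remain. We have not removed the $\epsilon$ from Theorem 6, and our sampling argument does not treat (W) for $t>2$. For the Maxwell system, cases 2 and 3 of Corollary 5 apply, but we have not verified Assumption 3 for $m>2$. A deterministic construction of the weights would also be useful.

## Appendix A. Higher integrability

Let $a_0=0$. By coercivity, $G\mathcal V^0$ is closed in $L^2$. Let $\Pi$ be the orthogonal projection onto it. Then $e=P(z)h$ is characterized by

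$$e=\Pi e,\qquad\Pi(\kappa(z)e)=\Pi h. \tag{15}$$

The next lemma adapts Meyers' perturbation argument [18] and the commutator argument of [14].

**Lemma 8.** Let Assumptions 1 and 2 hold, and let $\Pi$ be bounded on $L^{m_0}$ for some $m_0\in(2,\infty)$.

1. The operators $P(z)$, $z\in\mathcal U$, are uniformly bounded on $L^m$ for some $m>2$.
2. Suppose also that $\kappa_j\in C(\overline D)$ for all $j\ge0$, that $\sum_j|\kappa_j|$ converges uniformly, and that $(\mathrm{Id}-\Pi)\phi\Pi$ is compact on $L^2$ for every real $\phi\in C^\infty(\mathbb R^d)$. Then they are uniformly bounded on $L^m$ for every $m\in[2,m_0)$.

*Proof.* (1) With $c=\Theta^2/\theta$ we have $|1-\kappa(z)/c|^2\le1-\theta^2/\Theta^2$. Equation (15) is equivalent to

$$e=\Pi\big[(1-\kappa(z)/c)e\big]+\Pi h/c .$$

By the Riesz–Thorin theorem, $\limsup_{m\downarrow2}\|\Pi\|_{L^m\to L^m}\le1$. For $m$ close to $2$, the right-hand side is therefore a contraction on both $L^2$ and $L^m$, uniformly in $z$.

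(2) Taking adjoints and approximating $\phi$ uniformly, we see that $\Pi\phi-\phi\Pi$ is compact on $L^2$ for every $\phi\in C(\overline D)$. An operator that is compact on $L^2$ and bounded on $L^{m_0}$ is compact on $L^m$ for $2\le m<m_0$ [15].

On the convex set $\mathcal C=\{\kappa\in C(\overline D):\operatorname{Re}\kappa>0\}$, define

$$\mathcal T(\kappa)=\mathrm{Id}-\Pi+\Pi\kappa .$$

Modulo compact operators on $L^m$, the operator $\mathcal T(1/\kappa)$ is a two-sided inverse of $\mathcal T(\kappa)$. So $\mathcal T(\kappa)$ is Fredholm. Its index is zero because $\mathcal C$ is connected and $\mathcal T(1)=\mathrm{Id}$.

If $\mathcal T(\kappa)e=0$, then $e=\Pi e$ and $\int_D\kappa|e|^2\,dx=0$, so $e=0$. Hence $\mathcal T(\kappa)$ is invertible on $L^m$. The set $\kappa(\mathcal U)$ has compact closure in $\mathcal C$, so the inverses are uniformly bounded on it. By (15), $P(z)=\mathcal T(\kappa(z))^{-1}\Pi$. ∎

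### A.1. Stokes flow

For $v,v'\in\mathcal V^0$ we have $\int_DGv:Gv'=\int_D\nabla v:\nabla v'$. Thus $\Pi h=Gv$, where $v$ solves the constant-viscosity Stokes problem with force $-\sqrt2\operatorname{div}\operatorname{sym}h$.

On a bounded $C^1$ domain, the velocity solution operator of this problem is bounded from $W^{-1,m_0}$ to $W_0^{1,m_0}$ for every $1<m_0<\infty$ [12]. On a bounded Lipschitz domain in $\mathbb R^3$ with connected boundary, the same holds for some $m_0>3$ [6]. In each case $\Pi$ is bounded on $L^{m_0}$.

Let $v\in\mathcal V^0$ and let $\phi$ be smooth. Then $\|\phi Gv-G(\phi v)\|_2\le C\|v\|_2$. The inf-sup condition gives

$$\operatorname{dist}_{\mathcal V}(\phi v,\mathcal V^0)\le C\|\operatorname{div}(\phi v)\|_2=C\|v\cdot\nabla\phi\|_2 .$$

Hence $\|(\mathrm{Id}-\Pi)\phi Gv\|_2\le C\|v\|_2$. Rellich's theorem gives the compactness required in Lemma 8.

Finally, extend $f\in L^d(D)^d$ by zero, and let $\Phi$ be its Newtonian potential, so that $-\Delta\Phi=f$. Then $\Phi\in W^{2,d}_{\rm loc}$. The symmetric field

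$$h=2^{-1/2}\big(\nabla\Phi+\nabla\Phi^{\mathsf T}-(\operatorname{div}\Phi)\,\mathrm{Id}\big)$$

belongs to $L^m(D)$ for every $m<\infty$, and it satisfies $f(v)=\int_Dh:Gv\,dx$. Therefore $Gu(0)=P(0)h\in L^m$ for every exponent $m$ supplied by Lemma 8.

### A.2. Diffusion

For the problem on the square in Sec. 3.4, $\mathrm{Id}-\Pi$ is the orthogonal projection onto $\nabla H^1_0(D)$. Odd reflection of the potential expresses it through periodic Riesz transforms, which are bounded on $L^{m_0}$ for $1<m_0<\infty$.

For $q\in H^1_0(D)$ and smooth $\phi$, we have $\Pi(\phi\nabla q)=-\Pi(q\nabla\phi)$. By Rellich's theorem, $\Pi\phi(\mathrm{Id}-\Pi)$ is compact, and so is its adjoint. Lemma 8 applies for every $m\in[2,\infty)$.
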